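\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Optimal approximation of fractional variational problems\\
by classical problems depending on indefinite integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We replace variational problems containing a Caputo derivative, a fractional integral and an indefinite integral by classical Lagrange problems with $O(N)$ state variables. For regular analytic Lagrangians of growth $p>1/\alpha$, where $\alpha$ is the order of the derivative, the error is $O(e^{-cN})$. Convexity of the functional, uniqueness and nondegeneracy are not assumed, and minimizers may be singular at both end points. For Lipschitz data the same scheme has error $O(e^{-c\sqrt N})$. On quadratic problems, no stable linear reduction with $N$ states improves either rate, apart from the value of $c$. Time-invariant reductions, such as sums of exponentials, cannot pass the second rate even for analytic data. The proof rests on an analyticity theorem for minimizers that is uniform in $N$.
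\end{abstract}

\begin{center}
\textbf{MSC 2020:} 49M25, 49N60, 26A33, 41A20, 34A08.
\end{center}


\section{Introduction}

Lagrangians that contain an antiderivative go back to Euler (see \cite{fraser}). Such a functional has memory, but finitely many variables carry it, and so the problem belongs to ordinary optimal control. The functionals with fractional derivatives introduced by Riewe \cite{Riewe} have an infinite dimensional memory. Almeida, Pooseh and Torres \cite{APT} combined the two kinds. To solve their problems, they proposed to trade the fractional derivative for $N$ further state variables. They reported good results on two examples, one with a non-Lipschitz minimizer, without a convergence proof. Here we determine how many indefinite integrals such a reduction needs.

We work on $[0,1]$. The left and right Riemann--Liouville integrals of order $a>0$ are
$$
I^af(x)=\frac1{\Gamma(a)}\int_0^x(x-t)^{a-1}f(t)\,dt
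\quad\mbox{and}\quad
I^{a*}f(x)=\frac1{\Gamma(a)}\int_x^1(t-x)^{a-1}f(t)\,dt .
$$
They are adjoint to each other, and $I^aI^b=I^{a+b}$. For $0<\alpha<1$, we say that $y$ has initial value $y_0$ and Caputo derivative ${^C_0D_x^\alpha}y=u$ when $y=y_0+I^\alpha u$. For the basic theory see \cite{samko}.

Two families of reductions are in common use. The first is the moment expansion of Atanackovi\'c and Stankovi\'c \cite{Atan}, modified in \cite{APT}. Its truncation error is $O(N^{\alpha-1})$ on $C^2$ functions, and variants using higher derivatives have higher algebraic orders \cite{PAT}. Its use in variational problems is further studied in \cite{AJKPZ}. Minimizers, however, are seldom smooth up to the end points. The second family replaces $I^\alpha$ by a time-invariant system, such as an Oustaloup filter \cite{Tricaud} or a sum of exponentials \cite{BB,BM,GH}. Here root-exponential rates are available. For instance, \cite{BB} approximates the kernel in $L^1$ with error $O(e^{-2.38\sqrt{\alpha N}})$. That such rates form a barrier is familiar from rational approximation \cite{Newman,Stahl} and from Hankel operators \cite{Widom}; see \cite{Song} for a recent version in discrete time.

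Our main result is that this barrier can be passed. We construct a time-dependent reduction, independent of the Lagrangian, whose error on analytic problems is $O(e^{-cN})$ (Theorem~\ref{thm:main}). Accuracy $\varepsilon$ is thus reached with $O(\log(1/\varepsilon))$ states. This order is optimal, while time-invariant reductions need at least $c\log^2(1/\varepsilon)$ states (Theorem~\ref{thm:lower}) and the scheme of \cite{APT} needs a power of $1/\varepsilon$ (Remark~\ref{rem:APT}). To our knowledge, exponential convergence in the number of states was not known for these problems. We count states only, and do not study the cost of solving the classical problem.

Several ingredients are classical. The expansion of the kernel in moments follows \cite{APT,Atan}, but we make it after a M\"obius change of variable. The lens-shaped domains are those of sinc approximation \cite{Stenger}. Our quadrature is a rational Gauss rule \cite{Gautschi}, that is, a multipoint Pad\'e approximant \cite{GL}, with half of the interpolation points spaced as in \cite{Newman}. The closest regularity results we know concern Abel--Volterra equations \cite{Lubich} and the linear Dirichlet problem for the fractional Laplacian \cite{FMMS}.

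The problem is stated in Section~\ref{sec:prob} and the reduction is constructed in Section~\ref{sec:approx}. In Section~\ref{sec:reg} we prove that exact and approximate minimizers are analytic in a common lens. Section~\ref{sec:main} contains the main theorem, while Section~\ref{sec:lag} treats fractional Lagrange problems and initial value problems. The lower bounds are proved in Section~\ref{sec:lower}. Throughout, $c$ and $C$ are positive constants that may change from line to line and never depend on $N\ge1$. We write $f\asymp g$ for $cg\le f\le Cg$.


\section{The fundamental problem}
\label{sec:prob}

Let $\alpha\in(0,1)$, $\beta>0$, $1/\alpha<p<\infty$ and $p'=p/(p-1)$. We take $u={^C_0D_x^\alpha}y$ as the unknown in the problem of \cite{APT}:
\begin{equation}
\label{P}\tag{$P$}
\begin{gathered}
J(u)=\int_0^1L(x,y(x),u(x),w(x),z(x))\,dx\longrightarrow\min,\qquad u\in\mathcal U,\\
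y=y_0+I^\alpha u,\qquad w=I^\beta y,\qquad z(x)=\int_0^xl(t,y(t),u(t),w(t))\,dt .
\end{gathered}
\end{equation}
Here $\mathcal U$ is either $L^p(0,1)$ (free end point) or $\{u\in L^p: y_0+I^\alpha u(1)=y_1\}$ (fixed end point). The inequality $\alpha p>1$ is exactly the condition for $u\mapsto y(1)$ to be continuous on $L^p$. The infimum is denoted by $V$.

For $0<d\le1$, the map
$$
x=x(\zeta)=\frac1{1+e^{-\zeta}}
$$
takes the strip $S_d=\{|\operatorname{Im}\zeta|<d\}$ onto a lens $\Lambda_d$ with vertices $0$ and $1$. We identify functions of $x$ with functions of $\zeta$. On $S_1$ one has $|x|\le1$, $|1-x|\le1$ and $|\arg(1-x)|<1$.

We use two hypotheses on the real functions $L(x,y,v,w,z)$ and $l(x,y,v,w)$, where $0<x<1$.

\begin{itemize}
\item[(H1)] $L$ and $l$ are continuous. For each $R$, on the set $|y|,|w|,|z|\le R$, the functions $(1+|v|)^{-p}L$ and $(1+|v|)^{-p}l$ are bounded, and Lipschitz in $(y,w,z)$ uniformly in $(x,v)$. Moreover,
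$$
L\ge c|v|^p-C(1+|y|+|w|).
$$
If $l\ge0$, the last inequality is required only for $z\ge0$.

\item[(H2)] For each $R$ there are $\delta,M>0$ such that $L$ and $l$ extend holomorphically to the set
$$
x\in\Lambda_\delta,\qquad y,w,z\mbox{ at distance less than }\delta\mbox{ from }[-R,R],\qquad
|\operatorname{Im}v|<\delta(1+|\operatorname{Re}v|).
$$
On this set $|L|+|l|\le M(1+|v|)^p$, and at its real points $L_{vv}\ge\delta(1+|v|)^{p-2}$. Finally, either $l$ is affine in $v$, or $l$ is convex in $v$ and $L_z\ge0$.
\end{itemize}

The end points do not belong to the lens, so that coefficients such as $x^\alpha$ are allowed.

\begin{example}
The two problems solved numerically in \cite{APT} satisfy (H1) and (H2) with $p=2$ when $\alpha>1/2$. For any $\alpha\in(0,1)$ and $p>1/\alpha$, so does the problem with
$$
L=(2+\sin y)(1+v^2)^{p/2}+(y^2-1)^2+\cos(w+z),\qquad l=vw .
$$
\end{example}


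\section{Reduction to a classical problem}
\label{sec:approx}

Fix $a\in(0,1)$, and let $x=x(s)$ and $t=x(\sigma)$ with $\sigma<s$. From $x-t=x(1-t)(1-e^{\sigma-s})$ we get
\begin{equation}
\label{eq:mob}
K(x,t):=\frac{(x-t)^{a-1}}{\Gamma(a)}=x^{a-1}(1-t)^{a-1}\kappa(s-\sigma),
\qquad
\kappa(r)=\frac{(1-e^{-r})^{a-1}}{\Gamma(a)}=\sum_{m=0}^\infty c_me^{-mr},
\end{equation}
where
$$
c_m=\frac{\Gamma(m+1-a)}{\Gamma(a)\Gamma(1-a)\,m!}\asymp(m+1)^{-a}.
$$
Since $r/(1+r)\le1-e^{-r}\le\min\{1,r\}$,
\begin{equation}
\label{eq:kappa}
\max\{1,r^{a-1}\}\le\Gamma(a)\kappa(r)\le1+r^{a-1}.
\end{equation}
Let $\nu$ be the finite measure with mass $c_m/m$ at the point $1/m$, for $m\ge1$. Then
$$
\kappa(r)=c_0+\int\xi^{-1}e^{-r/\xi}\,d\nu(\xi).
$$

Put $\lambda_j=e^{j/\sqrt N}$ and $\Pi(\xi)=\prod_{j=1}^N(1+\lambda_j\xi)$. Take the Gauss rule with $2N$ nodes $\xi_1,\ldots,\xi_{2N}\in(0,1)$ for the measure $\Pi^{-2}d\nu$, and multiply its $j$th weight by $\Pi(\xi_j)^2$. The result is a positive measure $\nu_N$ with
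\begin{equation}
\label{eq:exact}
\int\frac{f}{\Pi^2}\,d(\nu-\nu_N)=0\quad\mbox{for all polynomials $f$ of degree less than $4N$}.
\end{equation}
In particular, $\nu_N$ and $\nu$ have the same mass. Define
\begin{gather*}
\kappa_N(r)=c_0+\int\xi^{-1}e^{-r/\xi}\,d\nu_N(\xi),\qquad
K_N(x,t)=x^{a-1}(1-t)^{a-1}\kappa_N(s-\sigma),\\
I_N^af(x)=\int_0^xK_N(x,t)f(t)\,dt .
\end{gather*}
This operator consists of $2N+1$ indefinite integrals. Indeed, with $e_0=0$, $b_0=c_0$, $e_j=1/\xi_j$ and $b_j=\nu_N(\{\xi_j\})/\xi_j$,
\begin{equation}
\label{eq:states}
I_N^af(x)=x^{a-1}\sum_{j=0}^{2N}b_j\Big(\frac{1-x}{x}\Big)^{e_j}
\int_0^x\Big(\frac{t}{1-t}\Big)^{e_j}(1-t)^{a-1}f(t)\,dt .
\end{equation}
As $K_N(x,t)=K_N(1-t,1-x)$, the adjoint $I_N^{a*}$ is obtained from $I_N^a$ by the reflection $x\mapsto1-x$. If $N=\infty$ or $a=1$, we set $\kappa_N=\kappa$ and $I_N^a=I^a$.

We shall use the two-constants theorem \cite[Section~4.3]{Ransford}. If a holomorphic function is bounded by $M$ in a domain and by $m\le M$ on a boundary arc, then at each point its modulus is at most $m^\vartheta M^{1-\vartheta}$, where $\vartheta$ is the harmonic measure of the arc at that point. A hat denotes the Laplace transform.

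\begin{lemma}
\label{lem:quad}
Let $\rho=\kappa-\kappa_N$. Then, for $r>0$,
\begin{enumerate}
\item[(a)] $0<\kappa_N(r)\le C\kappa(r)$ and $|\kappa_N'(r)|\le Cr^{a-2}$, also when $N=\infty$;
\item[(b)] $\|\rho\|_{L^1(0,\infty)}\le C$, and $|\hat\rho(i\tau)|\le Ce^{-cN}$ for $-N\le\tau\le N$;
\item[(c)] $|\rho(r)|\le Ce^{-c\sqrt N}/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $k=\kappa-c_0$ and $k_N=\kappa_N-c_0$. These functions are positive, decreasing and convex, and the integral of each is the mass of $\nu$. Hence $\|\rho\|_1\le C$. By \eqref{eq:kappa}, $\hat k(\lambda)\le\lambda^{-a}$ for $\lambda>0$. Also,
$$
\hat\rho(\lambda)=\int\frac{d(\nu-\nu_N)(\xi)}{1+\lambda\xi},
$$
and this formula extends $\hat\rho$ to $|\arg\lambda|\le3\pi/4$, with $|\hat\rho|\le C$ there.

Let $\lambda>0$, and let $Q$ be a real polynomial of degree at most $2N$ with $Q(-1/\lambda)=\Pi(-1/\lambda)$. Applying \eqref{eq:exact} to $f=(\Pi^2-Q^2)/(1+\lambda\xi)$, we get
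$$
\hat\rho(\lambda)=\int\frac{Q^2}{\Pi^2}\,\frac{d(\nu-\nu_N)}{1+\lambda\xi}.
$$
Taking for $Q$ a multiple of $\prod_j(\xi-\xi_j)$ shows that $\hat\rho(\lambda)\ge0$. Next take
$$
Q(\xi)=B(\lambda)\prod_{j=1}^N(1-j\xi)(1-\lambda_j\xi),\qquad
B(\lambda)=\prod_{j=1}^N\frac{\lambda}{\lambda+j}\cdot\frac{\lambda-\lambda_j}{\lambda+\lambda_j}.
$$
This $Q$ vanishes at $1/m$ for $m\le N$, and $|Q/\Pi|\le|B(\lambda)|$ at $1/m$ for $m>N$. Therefore
\begin{equation}
\label{eq:blaschke}
0\le\hat\rho(\lambda)\le B(\lambda)^2\,\hat k(\lambda).
\end{equation}

The first inequality gives $rk_N(r)\le e\,\hat k_N(1/r)\le e\,r^a$. By convexity, $|k_N'(r)|\le2k_N(r/2)/r$. The same holds for $k$, and (a) follows from \eqref{eq:kappa}.

All factors of $B(\lambda)$ have modulus at most one. If $\lambda\le N$, then $\lambda/(\lambda+j)\le2/3$ for $j\ge N/2$. If $1\le\lambda\le e^{\sqrt N}$, then $|\log(\lambda/\lambda_j)|\le1$ for at least $\sqrt N-2$ indices, and for these $|\lambda-\lambda_j|/(\lambda+\lambda_j)\le1/2$. If $\lambda\ge e^{\sqrt N}$, then $\hat k(\lambda)\le e^{-a\sqrt N}$. So \eqref{eq:blaschke} yields
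$$
|\hat\rho|\le Ce^{-cN}\ \mbox{ on }[0,N],\qquad |\hat\rho|\le Ce^{-c\sqrt N}\ \mbox{ on }[0,\infty).
$$
Apply the two-constants theorem in the sector $0<\arg\lambda<3\pi/4$ and in its conjugate. For $0<\tau\le N$, the harmonic measure of $[0,N]$ at $i\tau$ is at least that of $[0,1]$ at $i$, by scaling. This proves (b). In the same way, $|\hat\rho|\le Ce^{-c\sqrt N}$ on the rays $\arg\lambda=\pm2\pi/3$. Inverting the Laplace transform along these rays, where $|e^{\lambda r}|=e^{-|\lambda|r/2}$, we obtain (c).
\end{proof}

\begin{theorem}
\label{thm:cons}
Let $0<a\le1$.
\begin{enumerate}
\item[(i)] If $1/a<q\le\infty$, then $\|(I^a-I^a_N)f\|_\infty\le Ce^{-c\sqrt N}\|f\|_q$.
\item[(ii)] If $f$ is holomorphic in $\Lambda_d$ and $|f|\le M|1-x|^{-\theta}$ there, with $0\le\theta<a$, then
$$
\|(I^a-I^a_N)f\|_{L^\infty(0,1)}\le CMe^{-cN},
$$
where $c$ and $C$ depend only on $a$, $d$ and $\theta$.
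\end{enumerate}
Statement (i), and statement (ii) with $\theta=0$, also hold for the adjoints.
\end{theorem}

\begin{proof}
We may assume $a<1$. Since $s-\sigma\ge x-t$, Lemma~\ref{lem:quad} and \eqref{eq:kappa} give, for $0<\epsilon<1$,
$$
|K-K_N|\le C(x-t)^{a-1}\min\{1,e^{-c\sqrt N}(x-t)^{-a}\}\le Ce^{-c\epsilon\sqrt N}(x-t)^{a-1-a\epsilon}.
$$
For small $\epsilon$, H\"older's inequality proves (i).

For (ii), put $g=x(1-x)^af$ and extend $\rho$ by zero to $r<0$. As $dt=t(1-t)\,d\sigma$,
$$
(I^a-I^a_N)f(x)=x^{a-1}(\rho*g)(s).
$$
On $S_d$ we have $|g(\zeta)|\le CMe^{-(a-\theta)|\operatorname{Re}\zeta|}$. Shifting the contour, we see that the Fourier transform of $g$ is bounded by $CMe^{-d|\tau|/2}$. By Lemma~\ref{lem:quad}(b),
$$
|\rho*g|\le CM\int_{\mathbb R}|\hat\rho(i\tau)|e^{-d|\tau|/2}d\tau\le CMe^{-cN}.
$$
On the other hand, $|g(\sigma)|\le Mx(s)$ for $\sigma\le s$, and so $|\rho*g|\le CMx$. The two bounds together give $|\rho*g|\le CMx^{1-a}e^{-acN}$, which is (ii). The last assertion follows by reflection.
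\end{proof}

We can now define the classical problems. Let $n=\lceil\beta\rceil+2$, $\alpha_1=\alpha$, $\alpha_2=\beta+1-\lceil\beta\rceil\in(0,1]$ and $\alpha_3=\cdots=\alpha_n=1$. Consider
\begin{equation}
\label{PN}\tag{$P_N$}
\begin{gathered}
J_N(u)=\int_0^1L(x,Y_1,u,Y_{n-1},Y_n)\,dx\longrightarrow\min,\qquad u\in\mathcal U,\\
Y_1=y_0+I_N^{\alpha}u,\qquad Y_i=I_N^{\alpha_i}Y_{i-1}\quad(1<i<n),\qquad Y_n=I^1l(\cdot,Y_1,u,Y_{n-1}),
\end{gathered}
\end{equation}
with infimum $V_N$. For $N=\infty$ this is \eqref{P}. For finite $N$ it is, by \eqref{eq:states}, an ordinary Lagrange problem with at most $4N+2+\lceil\beta\rceil$ states.

\begin{remark}
The boundary conditions are reproduced exactly. The kernels $K_N(x,\cdot)$ of order $\alpha$ are bounded in $L^{p'}$. As $x\to1$ they tend to $K(1,\cdot)$ pointwise, and hence weakly. Thus $Y_1(1)=y_0+I^\alpha u(1)$, and the constraint defining $\mathcal U$ is simply $Y_1(1)=y_1$. Also $|Y_1(x)-y_0|\le Cx^{\alpha-1/p}\|u\|_p$.
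\end{remark}


\section{Analyticity of minimizers}
\label{sec:reg}

In this section $N\in\mathbb N\cup\{\infty\}$. Existence follows from the direct method (\textrm{cf.} \cite{BOT}).

\begin{lemma}
\label{lem:ex}
Under (H1), $V_N$ is finite, and $\|u\|_p+\|Y\|_\infty\le C$ whenever $u\in\mathcal U$ and $J_N(u)\le V_N+1$. Under (H1) and (H2), problem \eqref{PN} has a minimizer.
\end{lemma}

\begin{proof}
Since $0<K_N\le CK$, we have $\|Y_i\|_\infty\le C(1+\|u\|_p)$ for $i<n$. Hence
$$
J_N(u)\ge c\|u\|_p^p-C(1+\|u\|_p).
$$
An admissible constant control gives $V_N\le C$. This bounds $u$, and then all the $Y_i$.

Let $u_k\rightharpoonup u$ in $L^p$ be a minimizing sequence, with states $Y^k$. Then $u\in\mathcal U$, and $Y_i^k\to Y_i$ pointwise for $i<n$. We use the following lower semicontinuity theorem \cite{Ioffe}. If a continuous integrand $G(x,\eta,v)$ is convex in $v$ and bounded below by $-C(1+|v|)$ on bounded sets of $\eta$, then $\int G(x,\eta,u)\,dx$ is lower semicontinuous under bounded pointwise convergence of $\eta$ and weak $L^p$ convergence of $u$. For $L$ and $l$, the lower bound follows from convexity in $v$ and (H1).

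If $l$ is affine in $v$, then $Y_n^k\to Y_n$ pointwise and the theorem applies to $L$. Otherwise, applied to $l$, it gives $\liminf Y_n^k(x)\ge Y_n(x)$. Replacing $Y_n^k$ by $\min\{Y_n^k,Y_n\}$, which tends to $Y_n$, does not increase $L$. In both cases $J_N(u)\le V_N$.
\end{proof}

Let $\mathcal H_d$ be the space of bounded holomorphic functions on $S_d$, with the supremum norm, and let $\mathcal H_0=L^\infty(\mathbb R)$. A \emph{weight} is a zero-free holomorphic function $W$ on $S_1$, positive on $\mathbb R$, with $|W'/W|\le C$. Thus $|W(\zeta)|\asymp W(\operatorname{Re}\zeta)$, and $W(\zeta')/W(\zeta)=1+O(|\zeta'-\zeta|)$ for $|\zeta'-\zeta|\le2$. The functions $x$ and $1-x$ are weights, and so are products and real powers of weights.

\begin{lemma}
\label{lem:smooth}
Let $0<a\le1$, and let $W,\widetilde W$ be weights with $I^aW\le C\widetilde W$ on $(0,1)$. Then the operator $Tf=\widetilde W^{-1}I_N^a(Wf)$ maps $\mathcal H_d$ into itself for $0\le d\le1$, and
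\begin{equation}
\label{eq:smooth}
\|Tf\|_{\mathcal H_d}\le M\|f\|_{\mathcal H_d},\qquad
\|Tf(\cdot+h)-Tf\|_{\mathcal H_d}\le M|h|^{b}\|f\|_{\mathcal H_d}\quad(h\in\mathbb R),
\end{equation}
for $0<b\le a/2$. Here $M$ depends only on $a$ and the constants in the hypotheses. The same is true with $I^{a*}$ and $I_N^{a*}$ in place of $I^a$ and $I^a_N$.
\end{lemma}

\begin{proof}
With the weights $A=x^{a-1}/\widetilde W$ and $B=x(1-x)^aW$, we have on the real line
$$
Tf(\zeta)=A(\zeta)\int_0^\infty\kappa_N(r)B(\zeta-r)f(\zeta-r)\,dr .
$$
Comparing the weights with their values at real points, we get
\begin{equation}
\label{eq:AB}
|A(\zeta)|\int_0^\infty\kappa(r)|B(\zeta-r)|\,dr\le C\quad\mbox{on }S_1 .
\end{equation}
So the same formula extends $Tf$ to $S_d$, and the first estimate holds. Since $\kappa\ge c_0$, \eqref{eq:AB} also gives $|A(\zeta)B(\zeta-r)|\le C$ for $|r|\le1$.

For the second estimate it suffices to take $0<h\le1$ and $b=a/2$. Extend $\kappa_N$ by zero to $r<0$ and write
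$$
Tf(\zeta+h)=A(\zeta+h)\int_{-h}^\infty\kappa_N(r+h)B(\zeta-r)f(\zeta-r)\,dr .
$$
Replacing $A(\zeta+h)$ by $A(\zeta)$ costs $Ch\|f\|$. For $r\ge\sqrt h$, Lemma~\ref{lem:quad}(a) gives $|\kappa_N(r+h)-\kappa_N(r)|\le C\sqrt h\,\kappa(r)$, and \eqref{eq:AB} applies. On $(-h,\sqrt h)$, the integral of $\kappa_N(r+h)+\kappa_N(r)$ is at most $Ch^{a/2}$.
\end{proof}

\begin{lemma}
\label{lem:anal}
Let $Z:\mathbb R\to\mathbb R^m$ satisfy $Z=Z^0+T\,F(\cdot,Z)$. Assume that
\begin{enumerate}
\item $Z^0$ is holomorphic on $S_1$, with $|Z^0|+|(Z^0)'|\le M$;
\item $T$ acts on each component as an operator of Lemma~\ref{lem:smooth}, satisfying \eqref{eq:smooth};
\item $F$ is holomorphic and bounded by $M$ on the union $\Omega$ of the polydiscs
$$
\Omega_s=\{(\zeta,X):|\zeta-s|<\delta,\ |X-Z(s)|<\delta\},\qquad s\in\mathbb R .
$$
\end{enumerate}
Then $Z$ extends holomorphically to a strip $S_d$, with $|Z(\zeta)-Z(\operatorname{Re}\zeta)|\le\delta/2$. The width $d\in(0,\delta)$ depends only on $m$, $M$, $b$ and $\delta$.
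\end{lemma}

\begin{proof}
By \eqref{eq:smooth}, $Z$ is bounded and $|Z(s+h)-Z(s)|\le C|h|^b$. Let $G(\zeta)=(2\pi\epsilon^2)^{-1/2}e^{-\zeta^2/(2\epsilon^2)}$, where $0<\epsilon<\min\{1,\delta\}$. The function $G*Z$ is entire. For $|\tau|\le\epsilon$ one has $\int G(h+i\tau)\,dh=1$ and $|G(h+i\tau)|\le2G(h)$. Hence
$$
|(G*Z)(s+i\tau)-Z(s)|\le C\epsilon^b .
$$
For $d\in\{0,\epsilon\}$, consider on the closed ball of $\mathcal H_d^m$ with centre $G*Z$ and radius $\delta/4$ the map
$$
\Phi(X)=G*Z+(\mathrm{Id}-G*)\big(Z^0+T\,F(\cdot,X)\big),
$$
the last convolution being taken along horizontal lines. For small $\epsilon$, every $X$ in the ball satisfies $|X(\zeta)-Z(\operatorname{Re}\zeta)|\le\delta/2$. By Cauchy's estimate, $X\mapsto F(\cdot,X)$ is then bounded and Lipschitz, with constants independent of $\epsilon$. Moreover, $(\mathrm{Id}-G*)Z^0$ and the operator $(\mathrm{Id}-G*)T$ have norm at most $C\epsilon^b$. So, for a small fixed $\epsilon$, $\Phi$ is a contraction of each of the two balls into itself.

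For $d=0$ the fixed point is $Z$. The restriction to $\mathbb R$ of the fixed point for $d=\epsilon$ is a fixed point for $d=0$, and thus equals $Z$.
\end{proof}

\begin{theorem}
\label{thm:reg}
Assume (H1) and (H2), and put $\theta=(1-\alpha)/(p-1)$. There are $d,C>0$ such that, for every $N\in\mathbb N\cup\{\infty\}$, every minimizer $u$ of \eqref{PN} and its states $Y$ extend holomorphically to $\Lambda_d$, with
$$
|Y(x)|\le C,\qquad |u(x)|\le C|1-x|^{-\theta}\qquad(x\in\Lambda_d).
$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ex}, we may use (H2) with one fixed $R$. By Cauchy's estimates, derivatives of $L$ and $l$ that contain $j$ differentiations in $v$ are $O((1+|v|)^{p-j})$, also on a smaller complex set of the same form.

\emph{Step 1: the Euler--Lagrange system.} Let
$$
H=L+P_1v+\sum_{1<i<n}P_iY_{i-1}+P_nl .
$$
The derivative $H_{Y_i}$ contains only those $P_j$ with $j>i$. Given $\mu\in\mathbb R$, we can therefore define $P_n,\ldots,P_1\in L^1$ successively by
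\begin{equation}
\label{eq:adj}
P_i=I_N^{\alpha_i*}H_{Y_i}\quad(i>1),\qquad P_1=\mu(1-x)^{\alpha-1}+I_N^{\alpha*}H_{Y_1}.
\end{equation}
Here $\|H_{Y_i}\|_1\le C$ and $|P_n|\le C$. If $l$ is not affine in $v$, then $P_n\ge0$. In either case $P_nl_{vv}\ge0$.

A variation $h\in L^p$ produces bounded variations of the states. By dominated convergence and Fubini's theorem, the derivative of $J_N$ in the direction $h$ is
$$
\int_0^1\big(L_v+P_nl_v+I_N^{\alpha*}H_{Y_1}\big)h\,dx .
$$
It vanishes whenever $\int_0^1(1-x)^{\alpha-1}h\,dx=0$. Hence, for a suitable $\mu$ (zero if the end point is free),
\begin{equation}
\label{eq:stat}
L_v+P_nl_v+P_1=0\quad\mbox{a.e.}
\end{equation}

\emph{Step 2: the size of $u$.} The function $v\mapsto L_v+P_nl_v$ is bounded at $v=0$, and its derivative is $\asymp(1+|v|)^{p-2}$. Thus $\varphi:=1+|P_1|\asymp(1+|u|)^{p-1}$. It follows that $\|\varphi\|_{p'}\le C$ and, by \eqref{eq:adj}, that $|\mu|\le C$. Set
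$$
\omega=1+|\mu|(1-x)^{\alpha-1},\qquad\gamma=1-(1-\alpha)p'\in(0,1).
$$
On nonnegative functions, $I^{\alpha*}I^{a*}\le CI^{\alpha*}$. So \eqref{eq:adj} gives
\begin{equation}
\label{eq:P1}
|P_1-\mu(1-x)^{\alpha-1}|\le CI^{\alpha*}(\varphi^{p'}).
\end{equation}
Write $\varphi^{p'}=\varphi\cdot\varphi^{p'-1}$, where the last factor is bounded in $L^p$. H\"older's inequality in \eqref{eq:P1} yields the linear inequality
$$
\varphi^{p'}\le C\omega^{p'}+CI^{\gamma*}(\varphi^{p'}).
$$
We iterate it, as in the singular Gronwall lemma. The remainder $C^kI^{k\gamma*}(\varphi^{p'})$ tends to zero in $L^1$. Moreover, $\omega^{p'}\asymp1+|\mu|^{p'}(1-x)^{\gamma-1}$ and
$$
I^{k\gamma*}1\le\frac1{\Gamma(k\gamma+1)},\qquad
I^{k\gamma*}(1-x)^{\gamma-1}\le\frac{\Gamma(\gamma)}{\Gamma(k\gamma+\gamma)}(1-x)^{\gamma-1}.
$$
Summing over $k$, we get $\varphi\le C\omega$. Since $|\mu|\le C$, we also have
\begin{equation}
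\label{eq:om}
I^{\alpha*}(\omega^{p'})\le C+C|\mu|(1-x)^{\alpha-1+\gamma}\le C\omega .
\end{equation}
By \eqref{eq:P1} and \eqref{eq:om}, $|P_1|\ge\frac12|\mu|(1-x)^{\alpha-1}-C$ in a fixed neighbourhood of $1$. Outside it $\omega$ is bounded. As $\varphi\ge1$, we conclude that $\varphi\asymp\omega$, that is,
\begin{equation}
\label{eq:size}
1+|u|\asymp\omega^{p'-1}.
\end{equation}

\emph{Step 3: bounded unknowns.} On $S_1$ we have $\operatorname{Re}(\omega-1)\ge0$ and $d\omega/d\zeta=(1-\alpha)x(\omega-1)$. So $\omega$ is a weight, with $|\omega|\ge1$ and $|\omega'/\omega|\le1$ for every $\mu$. Let $W_1=\omega$, $W_i=\omega^{p'}$ for $1<i<n$, and $W_n=1$. Then
$$
I^\alpha(\omega^{p'-1})\le C,\qquad I^{\alpha_i}1\le C,\qquad I^1(\omega^{p'})\le C,\qquad I^{\alpha_i*}(\omega^{p'})\le CW_i .
$$
The first bound holds because $\omega^{p'-1}$ is bounded in $L^p$. The others follow by direct integration and from \eqref{eq:om}. Put $Z=(Y_1,\ldots,Y_n,P_1/W_1,\ldots,P_n/W_n)$. The state equations and \eqref{eq:adj} take the form $Z=Z^0+TF$, with $T$ as in Lemma~\ref{lem:smooth} and with $F$ having the components
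\begin{equation}
\label{eq:F}
U:=\omega^{1-p'}u,\qquad Y_{i-1}\ \ (1<i<n),\qquad\omega^{-p'}l,\qquad\omega^{-p'}H_{Y_i}\ \ (1\le i\le n).
\end{equation}
The components of $Z^0$ are $y_0$, $0$ and $\operatorname{sgn}(\mu)(1-1/\omega)$. By \eqref{eq:size} and downward induction in \eqref{eq:adj}, $F$ and $Z$ are bounded by $C$. In particular, $Z$ is continuous. After changing $u$ on a null set, $u$ is continuous, and \eqref{eq:stat} and \eqref{eq:size} hold everywhere in $(0,1)$.

\emph{Step 4: elimination of $u$.} Equation \eqref{eq:stat} reads $\Psi(\zeta,Z,U)=0$, where
$$
\Psi=\omega^{-1}\,(L_v+P_nl_v)\big|_{v=\omega^{p'-1}U}+P_1/W_1 .
$$
Fix $s\in\mathbb R$. If $(\zeta,X,U)$ lies within a small distance $\delta'$ of $(s,Z(s),U(s))$, then \eqref{eq:size} gives
$$
|\omega(\zeta)^{p'-1}U-u(s)|\le C\delta'(1+|u(s)|).
$$
By (H2), $\Psi$ and the expressions \eqref{eq:F} are therefore holomorphic and bounded by $C$ on a polydisc of fixed radius around that point. At its centre,
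$$
\Psi_U=\omega^{p'-2}(L_{vv}+P_nl_{vv})\ge c\,\omega^{p'-2+(p'-1)(p-2)}=c .
$$
The implicit function theorem gives a bounded holomorphic solution $U(\zeta,X)$ on a polydisc $\Omega_s$, whose radius $\delta$ is independent of $s$, $N$ and the minimizer.

This solution is real at real points. For small $\delta$, at such points $\Psi$ is strictly increasing in $U$ on all of $\mathbb R$, because $L_{vv}+P_nl_{vv}\ge(c-C\delta)(1+|v|)^{p-2}$. So two local solutions agree at the real points of $\Omega_s\cap\Omega_{s'}$. This intersection is convex and invariant under conjugation, and hence they agree on all of it. Thus $F$ is a bounded holomorphic function on $\Omega$, and Lemma~\ref{lem:anal} applies. Finally, $u=\omega^{p'-1}U(\zeta,Z(\zeta))$ and $|\omega|^{p'-1}\le C|1-x|^{-\theta}$.
\end{proof}

\begin{remark}
The singularity does occur. For $L=v^2$, $\alpha>1/2$ and $y_1\ne y_0$, the minimizer is a nonzero multiple of $(1-x)^{\alpha-1}=(1-x)^{-\theta}$.
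\end{remark}


\section{Exponential convergence}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\alpha\in(0,1)$, $\beta>0$ and $p>1/\alpha$, with the right end point fixed or free.
\begin{enumerate}
\item[(i)] Under (H1), $|V_N-V|\le Ce^{-c\sqrt N}$.
\item[(ii)] Under (H1) and (H2), problems \eqref{P} and \eqref{PN} have minimizers. Every minimizer $u_N$ of \eqref{PN} is admissible for \eqref{P}, and
$$
|V_N-V|\le Ce^{-cN},\qquad 0\le J(u_N)-V\le Ce^{-cN},\qquad
\|I_N^\alpha u_N-I^\alpha u_N\|_\infty\le Ce^{-cN}.
$$
Moreover, the $L^p$ distance from $u_N$ to the set $\mathcal M$ of minimizers of \eqref{P} tends to zero.
\end{enumerate}
The constants depend only on $\alpha$, $\beta$, $p$, the boundary data and the bounds in the hypotheses.
\end{theorem}

\begin{proof}
Let $\|u\|_p\le C$. Let $Y$ be the states of $u$ in one of the problems \eqref{P} and \eqref{PN}, and $\widetilde Y$ its states in the other. Put
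$$
\Delta=\|(I^\alpha-I_N^\alpha)u\|_\infty+\sum_{1<i<n}\|(I^{\alpha_i}-I_N^{\alpha_i})Y_{i-1}\|_\infty .
$$
All the operators are uniformly bounded on $L^\infty$, so $\|Y_i-\widetilde Y_i\|_\infty\le C\Delta$ for $i<n$, by induction. The Lipschitz condition in (H1) gives the same for $i=n$, and then
$$
|J_N(u)-J(u)|\le C\Delta .
$$
By Theorem~\ref{thm:cons}(i), $\Delta\le Ce^{-c\sqrt N}$. Together with Lemma~\ref{lem:ex}, this proves (i).

Now assume (H2). Let $u$ minimize one of the two problems, and let $Y$ be its states in that problem. Since $\theta<1/p<\alpha$, Theorems~\ref{thm:reg} and \ref{thm:cons}(ii) give $\Delta\le Ce^{-cN}$. For $u=u_N$ this contains the third estimate. Using it for $u_N$ and for some $\bar u\in\mathcal M$, we obtain
$$
V\le J(u_N)\le V_N+Ce^{-cN}\le J_N(\bar u)+Ce^{-cN}\le V+2Ce^{-cN},
$$
which gives the other two.

By Theorem~\ref{thm:reg} and Montel's theorem, every subsequence of $(u_N)$ has a further subsequence converging pointwise on $(0,1)$. As $\theta p<1$, it converges in $L^p$. The limit belongs to $\mathcal M$, because $\mathcal U$ is closed and $J$ is continuous on $L^p$.
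\end{proof}

\begin{corollary}
Assume (H1) and (H2), and suppose that $J(u)-V\ge c\operatorname{dist}_{L^p}(u,\mathcal M)^m$ for some $m>0$ and all $u\in\mathcal U$ near $\mathcal M$. Then there are $\bar u_N\in\mathcal M$ with
$$
\|u_N-\bar u_N\|_p+\|I_N^\alpha u_N-I^\alpha\bar u_N\|_\infty\le Ce^{-cN}.
$$
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}(ii) with the continuity of $I^\alpha:L^p\to L^\infty$.
\end{proof}


\section{Fractional Lagrange problems}
\label{sec:lag}

In practice one often solves the Hamiltonian system instead of minimizing. Consider a fractional Lagrange problem with free right end point, in which the control can be eliminated by the stationary condition. The integral form of its Hamiltonian system is
\begin{equation}
\label{eq:ham}
Z_i=Z_i^0+A_iF_i(\cdot,Z),\qquad i=1,\ldots,m,
\end{equation}
where $Z^0\in\mathbb R^m$. The operator $A_i$ is $I^{a_i}$ for a state and $I^{a_i*}$ for a costate, with $0<a_i\le1$. Replacing it by $I_N^{a_i}$ or $I_N^{a_i*}$ gives a classical boundary value problem of dimension $O(N)$. The next result is local, but needs no growth condition and holds for all orders.

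\begin{theorem}
\label{thm:ham}
Let $Z$ be a bounded real solution of \eqref{eq:ham}. Let $F$ be holomorphic and bounded on the product of $\Lambda_\delta$ with the complex $\delta$-neighbourhood of the range of $Z$, and real at real points. Suppose that the linearized homogeneous system has no nonzero bounded solution. Then, for large $N$, the classical system has a solution $Z^N$ with $\|Z^N-Z\|_\infty\le Ce^{-cN}$.
\end{theorem}

\begin{proof}
Write the classical system as $\Phi_N(X):=X-Z^0-A^NF(\cdot,X)=0$ in $L^\infty(0,1;\mathbb R^m)$. By Lemmas~\ref{lem:smooth} and \ref{lem:anal}, with all weights equal to one, $F(\cdot,Z)$ is bounded and holomorphic in a lens. Theorem~\ref{thm:cons}(ii) gives $\|\Phi_N(Z)\|_\infty\le Ce^{-cN}$.

The operators $A_i$ are compact on $L^\infty$, so $\Phi_\infty'(Z)$ is invertible by the Fredholm alternative. By Theorem~\ref{thm:cons}(i), $\Phi_N'(Z)\to\Phi_\infty'(Z)$ in norm. Thus $\|\Phi_N'(Z)^{-1}\|\le C$ for large $N$. The second derivatives of $\Phi_N$ are uniformly bounded near $Z$. Hence, for large $N$, the map $X\mapsto X-\Phi_N'(Z)^{-1}\Phi_N(X)$ is a contraction of a ball of radius $Ce^{-cN}$ around $Z$ into itself.
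\end{proof}

\begin{remark}
For an initial value problem ${^C_0D_x^\alpha}y=F(x,y)$, $y(0)=y_0$, the condition on the linearized system always holds, by the singular Gronwall lemma. So Caputo equations with $F$ as above are approximated with error $O(e^{-cN})$ by $2N+1$ ordinary differential equations per unknown.
\end{remark}


\section{Optimality of the rates}
\label{sec:lower}

\begin{definition}
A linear reduction with $N$ states is a bounded operator on $L^2(0,1)$ of the form
$$
Tu(x)=a_0(x)u(x)+\sum_{j=1}^Na_j(x)\int_0^xb_j(t)u(t)\,dt,
$$
with $b_j\in L^2(0,x)$ for all $x<1$. It is time-invariant if
$$
Tu(x)=a_0u(x)+\int_0^x\mathbf c^{\top}e^{(x-t)\mathbf A}\mathbf b\,u(t)\,dt
$$
for a constant $a_0$, vectors $\mathbf b,\mathbf c\in\mathbb R^N$ and a real $N\times N$ matrix $\mathbf A$.
\end{definition}

By variation of constants, this covers time-dependent linear systems of dimension $N$. The operator $I_N^\alpha$ has $2N+1$ states and norm at most $C$. If $u$ is supported in $[0,\frac12]$, then $Tu$ on $(\frac12,1)$ depends on $N$ linear functionals of $u$. By duality,
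\begin{equation}
\label{eq:rank}
g\longmapsto T^*\big(g\mathbf 1_{(1/2,1)}\big)\big|_{(0,1/2)}\quad\mbox{has rank at most }N .
\end{equation}

We test reductions on the problems with $y_0=0$, free end point, $u\in L^2$, and
$$
L_g(x,y,v)=\tfrac12v^2-(I^{\alpha*}g)(x)\,v+g(x)\,y .
$$
Here $J(u)=\frac12\|u\|_2^2$, so that $V=0$. If $y=I^\alpha u$ is replaced by $y=Tu$, the minimum becomes $-E(T,g)$, where
$$
E(T,g)=\tfrac12\|T^*g-I^{\alpha*}g\|_2^2 .
$$
Let $\mathcal C$ be the set of continuous $g$ with $|g|\le1$ on $[0,1]$. Let $\mathcal A$ be the set of real polynomials with $|g|\le1$ on the unit disc. For $\alpha>1/2$, the $L_g$ satisfy (H1) with $p=2$, uniformly for $g\in\mathcal C$. They satisfy (H2) uniformly for $g\in\mathcal A$, since
$$
I^{\alpha*}g(x)=\frac{(1-x)^\alpha}{\Gamma(\alpha)}\int_0^1r^{\alpha-1}g(x+r(1-x))\,dr .
$$
For every $\alpha\in(0,1)$, Theorem~\ref{thm:cons} bounds $E(I_N^\alpha,g)$ by $Ce^{-c\sqrt N}$ on $\mathcal C$ and by $Ce^{-cN}$ on $\mathcal A$.

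The next lemma is a crude form of known estimates for Hankel operators (\textrm{cf.} \cite{Widom}).

\begin{lemma}
\label{lem:hankel}
There is a space of dimension $N+2$ of real Lipschitz functions $\psi$, supported in $(0,\frac12)$, on which
$$
\mathcal Q(\psi):=\iint(r+t)^{\alpha-2}\psi(r)\psi(t)\,dr\,dt\ge e^{-C\sqrt N}\|\psi'\|_\infty^2 .
$$
\end{lemma}

\begin{proof}
Let $\psi(t)=t^{-\alpha/2}\phi(-\log t)$, where $\phi$ vanishes outside $[1,1+\sqrt N]$ and is there a combination of the functions $\sin(j\pi(\sigma-1)/\sqrt N)$, $1\le j\le N+2$. Then $\|\phi'\|_2\le3\pi\sqrt N\|\phi\|_2$ and $\|\psi'\|_\infty\le e^{C\sqrt N}\|\phi\|_2$. Also,
$$
\mathcal Q(\psi)=\iint\Big(2\cosh\frac{s-\sigma}2\Big)^{\alpha-2}\phi(s)\phi(\sigma)\,ds\,d\sigma .
$$
The Fourier transform of this kernel is $|\Gamma(1-\frac\alpha2+i\tau)|^2/\Gamma(2-\alpha)\ge ce^{-\pi|\tau|}$. Plancherel's theorem and Jensen's inequality give $\mathcal Q(\psi)\ge c\|\phi\|_2^2\exp(-\pi\|\phi'\|_2/\|\phi\|_2)$.
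\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\alpha\in(0,1)$, and let $T$ be a linear reduction with $N$ states.
\begin{enumerate}
\item[(i)] $E(T,g)\ge e^{-C\sqrt N}$ for some $g\in\mathcal C$.
\item[(ii)] If $T$ is time-invariant, then $E(T,1)\ge e^{-C\sqrt N}$.
\item[(iii)] If $\|T\|\le e^{MN}$, then $E(T,g)\ge e^{-CN}$ for some $g\in\mathcal A$.
\end{enumerate}
The constants depend only on $\alpha$ and, in (iii), on $M$.
\end{theorem}

\begin{proof}
(i) By \eqref{eq:rank}, we can choose $\psi$ in Lemma~\ref{lem:hankel}, with $\|\psi'\|_\infty=1$, such that $g(x)=\psi(x-\frac12)$ satisfies $T^*g=0$ on $(0,\frac12)$. Then $g\in\mathcal C$. Testing against $\psi'(\frac12-x)$ and integrating by parts,
$$
\|T^*g-I^{\alpha*}g\|_2\ge\frac1{\Gamma(\alpha)}\iint(r+t)^{\alpha-1}\psi(r)\psi'(t)\,dr\,dt
=\frac{1-\alpha}{\Gamma(\alpha)}\,\mathcal Q(\psi).
$$

(ii) Let $k(t)=(T^*1)(1-t)=a_0+\int_0^t\mathbf c^\top e^{r\mathbf A}\mathbf b\,dr$. Then $k(r+t)$ is a sum of $N+1$ products of a function of $r$ and a function of $t$. Choose $\psi$ in Lemma~\ref{lem:hankel}, with $\|\psi'\|_\infty=1$, such that $\psi'$ is orthogonal to the $N+1$ functions of $r$. Since $(I^{\alpha*}1)(1-t)=t^\alpha/\Gamma(\alpha+1)$,
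$$
\|T^*1-I^{\alpha*}1\|_2\ge\left|\iint\Big(k(r+t)-\frac{(r+t)^\alpha}{\Gamma(\alpha+1)}\Big)\psi'(r)\psi'(t)\,dr\,dt\right|
=\frac{1-\alpha}{\Gamma(\alpha)}\,\mathcal Q(\psi).
$$

(iii) Let $m\ge2$ be an integer, to be fixed at the end; the constants below do not depend on it. By \eqref{eq:rank}, there is a real polynomial $Q=\sum_{k=0}^Nq_kx^k$, with $\sum|q_k|=1$, such that $g=x^{mN}Q\in\mathcal A$ satisfies $T^*(g\mathbf 1_{(1/2,1)})=0$ on $(0,\frac12)$. For $|t|<\frac12$ put
$$
f(t)=\frac1{\Gamma(\alpha)}\int_{1/2}^1(x-t)^{\alpha-1}g(x)\,dx=\sum_{k=0}^\infty c_kg_kt^k,
\qquad g_k=\int_{1/2}^1x^{\alpha-1-k}g(x)\,dx,
$$
with $c_k$ as in \eqref{eq:mob} for $a=\alpha$. On $(0,\frac12)$ we have $f=(I^{\alpha*}-T^*)(g-g\mathbf 1_{(0,1/2)})$ and $|g|\le2^{-mN}$. Hence
\begin{equation}
\label{eq:eta}
\eta:=\|f\|_{L^2(0,1/2)}\le\sqrt{2E(T,g)}+(C+e^{MN})2^{-mN}.
\end{equation}
The primitive $\int_0^tf$ is bounded by $C$ for $|t|\le\frac14$, and by $\eta$ on $[0,\frac14]$. By the two-constants theorem in the slit disc, it is bounded by $C\eta^\vartheta$ for $|t|\le\frac18$, with an absolute $\vartheta>0$. Cauchy's estimates give $|g_k|\le C^N\eta^\vartheta$ for $k\le N$. Therefore
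$$
C^N\eta^\vartheta\ge\sum_{k=0}^Nq_{N-k}\,g_k=\int_{1/2}^1x^{\alpha-1-N}x^{mN}Q^2\,dx
\ge4^{-N}\int_{1-1/m}^1Q^2\,dx .
$$
Expanding $Q$ in the Legendre polynomials of $[1-1/m,1]$, we find
$$
1=\sum|q_k|\le(Cm)^{N+1/2}\|Q\|_{L^2(1-1/m,1)} .
$$
So $\eta\ge(Cm)^{-3N/\vartheta}$. Fix $m$ so large that, for all $N\ge1$, the last term of \eqref{eq:eta} is at most half of this bound. Then (iii) follows.
\end{proof}

\begin{remark}
\label{rem:APT}
On the analytic problem with $g=1$, the scheme of \cite{APT} has error at least $cN^{-1-2\alpha}$. Indeed, in the notation of that paper, its truncated derivative maps $x^\lambda$ to $\phi(\lambda)x^{\lambda-\alpha}$, where
$$
\phi(\lambda)=\frac1{\Gamma(1-\alpha)}+B\lambda+\sum_{k=2}^N|C(k,\alpha)|\frac{\lambda}{\lambda+k-1},
\qquad B=\frac{\Gamma(N+\alpha)}{\Gamma(2-\alpha)\Gamma(\alpha)N!}\asymp N^{\alpha-1}.
$$
The function $\phi$ increases between its poles, and $\phi(0)>0$. So $1/\phi(\lambda)=\sum_{j=1}^Nr_j/(\lambda+\rho_j)$, with $r_j,\rho_j>0$ and $\sum r_j=1/B$. In the variable $\log x$ the scheme has constant coefficients. For controls supported in $[\frac12,1]$ it therefore gives
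$$
y(x)=\int_{1/2}^x\sum_jr_j(t/x)^{\rho_j}t^{\alpha-1}u(t)\,dt\qquad(x\ge\tfrac12),
$$
with a kernel between $0$ and $2/B$. For $1-t\le c/N$ it follows that $T^*1(t)\le2(1-t)/B\le\frac12I^{\alpha*}1(t)$. Minimizing over controls supported in that interval already gives a value below $-cN^{-1-2\alpha}$, whereas $V=0$.
\end{remark}


\end{document}
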